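\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nor}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Least Eigenvalues with an Unknown Interaction Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear regression on network data whose error contains an unknown function $g(U_i,U_j)$ of exogenous individual effects. \citet{Sassi23} estimates all slopes at rate $N$, the number of agents, when $g$ has a single interactive term. We remove that restriction. Under a moment condition, filtering the eigenvalues of the residual matrix gives an $N$-consistent and asymptotically normal estimator of all slopes whenever an explicit spectral constant $\kappa$ is positive. The rank of $g$ is unknown and may be infinite, and no smoothness or eigenvalue gap is needed. With normal noise, no smaller variance can be guaranteed among kernels with the same spectrum, and the estimator's rate is optimal in the same sense when $\kappa=0$. For scalar, uniformly distributed effects, a second estimator is $N$-consistent and asymptotically normal for every Lipschitz $g$ that is not additive, whatever the value of $\kappa$.
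\end{abstract}

\section*{Introduction}

Regressions for trade flows, transfers and other outcomes of pairs of agents usually include two kinds of covariates. Some, such as distance, describe the pair. Others, such as the sum of two countries' log incomes, are additive in the agents' characteristics. A network of $N$ agents has about $N^2/2$ pairs, but unobserved individual effects make these pairs dependent, and ordinary least squares converges in general at rate $\sqrt N$ only \citep{Menzel,Marrs}. The two-way fixed effects estimator reaches rate $N$ for covariates of the first kind. It wipes out those of the second kind.

A large literature allows the effects to interact and to be correlated with the regressors. It covers a fixed number of factors \citep{Bai,MoonWeidner}, weak factors \citep{AWZ,ChenFreeman} and unknown interaction functions \citep{FreemanWeidner,FreemanKristensen,Zeleneev}. When both the interaction function and the correlation are unrestricted, an additive covariate can be absorbed in the effects, so its slope is not identified. \citet{Sassi23} takes the effects to be exogenous and obtains a surprising result. If they enter as $\gamma(A_i+A_j)\pm A_iA_j$, then dropping the largest eigenvalue from the least squares criterion estimates \emph{all} slopes at rate $N$, including those of additive covariates. He obtains efficiency when $\gamma=0$, and he leaves a general function $g(U_i,U_j)$ as an open extension. A later version \citep{Sassi24} adds that the estimator remains consistent under additive effects.

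This paper carries out the extension, with three results. First, for a square integrable kernel $g$ that satisfies a moment condition, one estimator attains rate $N\sqrt{\kappa_N}$ for all slopes, where $\kappa_N$ is an explicit function of the spectrum of $g$. If $\kappa=\lim\kappa_N$ is positive, it is $N$-consistent, centered and asymptotically normal. The limit theorem of \citet{Sassi23} for the slopes is the case of rank one. Second, we prove a matching lower bound for every spectrum, in the constant when $\kappa>0$ and in the rate when $\kappa=0$. It also gives efficiency in the rank one model with $\gamma\neq0$, for normal noise and effects with a regular density. Third, when the effects are scalar, a matching estimator has rate $N$ and is asymptotically normal for every non-additive Lipschitz kernel, even if $\kappa=0$. We know of no earlier estimator with rate $N$ for additive covariates under an unknown interaction function.

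Several of the ingredients come from other settings. \citet{Cevid} shrink large singular values to remove hidden factors, and \citet{LiWager} project out a network's leading eigenvectors to reduce the variance of a treatment effect estimator. The weights behind our first estimator resemble the ridge weights of \citet{SDID}. The condition $\kappa>0$ is a Picard condition and our tuning rule is a version of Morozov's discrepancy principle \citep{Engl}. \citet{SeveriniTripathi} find a similar condition for regular estimation with instruments. The matching estimator applies pairwise differencing \citep{HonorePowell} to a distance of the type used by \citet{Zhang} and \citet{Auerbach}.

Section \ref{s:model} presents the model and builds the first estimator. Section \ref{s:asym} gives its limit theory and section \ref{s:eff} treats inference and efficiency. Section \ref{s:match} introduces the matching estimator. Sections \ref{s:ex} and \ref{s:ext} contain examples and open questions. The proofs are collected in section \ref{s:proofs}.

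\section{The eigenvalue filtered OLS}\label{s:model}

We observe $Y_{ij}=Y_{ji}$ and $X_{ij}=X_{ji}\in\R^L$ for $1\le i\ne j\le N$, where
\begin{equation}\label{model}
Y_{ij}=\alpha_0+X_{ij}'\beta_0+g(U_i,U_j)+V_{ij},\qquad X_{ij}=\phi(Z_i,Z_j,W_{ij}).
\end{equation}
The parameter of interest is $\beta_0$. The variables $U_i$, $Z_i$ and $W_{ij}$ take values in arbitrary spaces. The next assumption is maintained throughout.

\begin{assumption}\label{A1}
The families $(Z_i)$, $(W_{ij})_{i<j}$, $(U_i)$ and $(V_{ij})_{i<j}$ are i.i.d.\ and mutually independent, with $W_{ij}=W_{ji}$ and $V_{ij}=V_{ji}$. The matrix $\Var(X_{12})$ is finite and invertible, $g$ is symmetric with $\E g(U_1,U_2)^2<\infty$, $\E V_{12}=0$, and $\sigma^2:=\E V_{12}^2\in(0,\infty)$. These laws and the functions $\phi$ and $g$ do not depend on $N$.
\end{assumption}

The intercept lets us normalize $\E g(U_1,U_2)=0$. Split the regressors and the kernel into additive and interactive parts:
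\begin{align*}
X_{ij}&=\E X_{12}+a_i+a_j+\xi_{ij},& a_i&:=\E(X_{ij}\mid Z_i)-\E X_{12},\\
g(u,v)&=b(u)+b(v)+g_0(u,v),& b(u)&:=\E g(u,U_1).
\end{align*}
With $\Sigma_a:=\Var(a_1)$ and $\Sigma_\xi:=\Var(\xi_{12})$, we have $\Var(X_{12})=\Sigma_\xi+2\Sigma_a$. The matrix $\Sigma_\xi$ is singular exactly when some combination of the regressors is additive.

Let $T$ be the operator $Tf(u):=\E[g_0(u,U_1)f(U_1)]$ on $L^2$, and let $\mathcal R$ be the closure of its range. Denote its nonzero eigenvalues by $\lambda_1,\lambda_2,\dots$ and corresponding orthonormal eigenfunctions by $\varphi_1,\varphi_2,\dots$. These functions have mean zero. Put $b_k:=\E[b(U_1)\varphi_k(U_1)]$ for $k\ge1$. Put $\lambda_0:=0$ and let $b_0$ be the $L^2$ distance from $b$ to $\mathcal R$. We call $(\lambda_k,b_k)_{k\ge0}$ the \emph{spectrum} of $g$, and define
\begin{equation}\label{kappa}
\kappa_N:=\Big(1+\sum_{k\ge0}\frac{b_k^2}{\lambda_k^2+\sigma^2/N}\Big)^{-1},\qquad
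\kappa:=\lim_N\kappa_N=\Big(1+\sum_{k\ge0}\frac{b_k^2}{\lambda_k^2}\Big)^{-1},
\end{equation}
with the conventions $0/0=0$ and $1/\infty=0$.

The constant $\kappa$ has a simple meaning. The slope on an additive covariate has to be learned from the row means of $Y$, and the mean of row $i$ contains the error $b(U_i)$, which does not vanish. Now $\kappa>0$ holds exactly when $b=Tw$ for some $w\in\mathcal R$. The function $h:=1-w$ then satisfies
\[
\E h(U_1)=1,\qquad \E h(U_1)^2=1/\kappa,\qquad \E[g(u,U_1)h(U_1)]\ \text{ does not depend on } u .
\]
A row mean that gives weight $h(U_j)$ to column $j$ therefore keeps the covariate and loses the individual effect. The cost is a noise variance multiplied by $1/\kappa$. We will not estimate $h$ explicitly. Instead we take the residual of a ridge regression of the row means on the doubly differenced residual matrix. One moment condition controls the sampling error of such weighted means.

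\begin{assumption}\label{A2}
There is $K<\infty$ with $\E[g_0(U_1,U_2)^2f(U_2)^2]\le K\,\E f(U_2)^2$ for all $f\in\mathcal R$.
\end{assumption}

This holds if $\sup_v\E g(U_1,v)^2<\infty$, hence for every bounded measurable $g$. It also holds if $T$ has finite rank and the $\varphi_k(U_1)$ have four moments, which covers the model of \citet{Sassi23}.

Let $\iota$ be the vector of ones and $C:=I-\iota\iota'/N$. For a symmetric $N\times N$ matrix $S$ with zero diagonal, let $\dot S$ be the matrix of residuals from the least squares fit of $S_{ij}$ by $\zeta_i+\zeta_j$ over $i\ne j$, again with zero diagonal. Let $\bar S:=CS\iota/\sqrt N$ be the vector of centered and rescaled row sums. Write $Y$ and $X_1,\dots,X_L$ for the data matrices, with zero diagonals, and $M(\beta):=Y-\sum_l\beta_lX_l$. Set $J:=\lceil\log N\rceil$. The estimator is computed in four steps.

\begin{enumerate}
\item Let $\mathcal B$ be the set of minimizers of $\|\dot M(\beta)\|_F$, that is, of two-way fixed effects estimates. Let $\hat B$ be the common value of $\dot M(\beta)$ on $\mathcal B$, and define the filters
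\[
\hat\Omega_m:=\big(I+\hat B^2/(mN)\big)^{-1},\qquad m=1,\dots,J .
\]
\item Let $\tilde\beta$ minimize $\bar M(\beta)'\hat\Omega_1\bar M(\beta)$ over $\mathcal B$. Put $\hat y:=\bar M(\tilde\beta)$ and
\[
\hat\sigma:=\frac{\|\hat\Omega_J\hat B\|_F}{N},\qquad
\hat\kappa:=\Big(1+\frac{\hat y'\hat\Omega_J\hat y}{JN}\Big)^{-1},\qquad
\hat\tau:=\hat\sigma\sqrt{N/\hat\kappa},\qquad \hat\rho_m:=\|\hat\Omega_m\hat y\| .
\]
\item Let $\hat m$ be the largest $m\le J$ with $(1-1/m)\hat\rho_m\le\hat\tau$, and let $\hat\omega:=N\hat\sigma^2/\max\{\hat\tau,\hat\rho_{\hat m}\}^2$.
\item With $Q_W(\beta):=\tr\{\dot M(\beta)\hat\Omega_J\dot M(\beta)\}$, compute
\begin{equation}\label{est}
\hat\beta:=\arg\min_{\beta\in\R^L}\ Q_W(\beta)+2\hat\omega\,\bar M(\beta)'\hat\Omega_{\hat m}\bar M(\beta).
\end{equation}
\end{enumerate}

Every minimization is quadratic, and one eigendecomposition gives all the filters. The filter $\hat\Omega_m$ suppresses the eigenvectors of $\hat B$ whose eigenvalues are large compared with $\sqrt{mN}$, so no rank has to be chosen. Step 3 is needed because $m$ must diverge, and must do so slowly at a speed that depends on $g$.

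\section{The filtered estimator's asymptotic behavior}\label{s:asym}

Define
\[
H:=\Sigma_\xi+2\kappa\Sigma_a,\qquad H_N:=\Sigma_\xi+2\kappa_N\Sigma_a,\qquad
s_N(c):=\frac{\sqrt{2\sigma^2\,c'H_N^{-1}c}}{N}\quad(c\in\R^L,\ c\ne0).
\]
If $c$ is in the range of $H$, then $N^2s_N(c)^2\to2\sigma^2c'H^+c$, where $H^+$ is the Moore--Penrose inverse. Otherwise $s_N(c)$ is of exact order $1/(N\sqrt{\kappa_N})$. In all cases $s_N(c)=O(N^{-1/2})$.

\begin{proposition}\label{P1}
Under assumptions \ref{A1} and \ref{A2}, $\hat\sigma\to_p\sigma$, $\hat\kappa\to_p\kappa$, and the following hold.
\begin{enumerate}
\item If $\kappa>0$, then $H$ is invertible and
\[
N(\hat\beta-\beta_0)\to_d\Nor\big(0,\ 2\sigma^2(\Sigma_\xi+2\kappa\Sigma_a)^{-1}\big).
\]
\item If $\kappa=0$, then $Nc'(\hat\beta-\beta_0)\to_d\Nor(0,2\sigma^2c'\Sigma_\xi^+c)$ for every $c$ in the range of $\Sigma_\xi$.
\item In both cases, $c'(\hat\beta-\beta_0)=O_p(s_N(c))$ for every $c\neq 0$.
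\end{enumerate}
\end{proposition}
\begin{proof} See section \ref{p:P1}. \end{proof}

The noise and the regressors need only two moments, and the eigenvalues need only be square summable. The law of $\hat\beta-\beta_0$ does not depend on $(\alpha_0,\beta_0)$, so the conclusions are uniform in these parameters.

For $g=\gamma(A_i+A_j)\pm A_iA_j$ with $\E A_1=0$, we get $\kappa=\E A_1^2/(\E A_1^2+\gamma^2)$. Part 1 is then the slope block of the limit in corollary 3 of \citet{Sassi23}.\footnote{Include the constant among the regressors, let $\bar x$ be their mean, and put $\tilde H:=\Sigma_\xi+2\kappa\Sigma_a+\kappa^2\bar x\bar x'$. That limit has a mean proportional to $\tilde H^{-1}\bar x$, and its covariance is $2\sigma^2\tilde H^{-1}$ plus a multiple of $\tilde H^{-1}\bar x\bar x'\tilde H^{-1}$. The slope coordinates of $\tilde H^{-1}\bar x$ are zero and the slope block of $\tilde H^{-1}$ is $H^{-1}$.} So not knowing the form of $g$ costs nothing in that model.

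\section{Inference and efficiency}\label{s:eff}

Let $\hat H$ be the Hessian of the criterion in \eqref{est}, divided by $2N^2$. The usual generalized least squares standard errors are valid, without any bias correction.

\begin{corollary}\label{C1}
Under assumptions \ref{A1} and \ref{A2}, for every $c\ne0$ in the range of $H$,
\[
\frac{Nc'(\hat\beta-\beta_0)}{(2\hat\sigma^2c'\hat H^{-1}c)^{1/2}}\to_d\Nor(0,1).
\]
\end{corollary}
\begin{proof} See section \ref{p:P1}. \end{proof}

Proposition \ref{P1} involves $g$ only through its spectrum. To see that no better result of this kind exists, fix any spectrum. Let $U_i=(U_{ik})_{k\ge0}$ have independent standard normal coordinates, and set
\begin{equation}\label{gauss}
g(U_i,U_j)=\sum_{k\ge0}b_k(U_{ik}+U_{jk})+\sum_{k\ge0}\lambda_kU_{ik}U_{jk}.
\end{equation}
This \emph{Gaussian kernel} has the given spectrum and satisfies assumption \ref{A2} with $K=3\sum_k\lambda_k^2$.

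\begin{proposition}\label{P2}
Let $V_{12}$ be normal, and suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $g$ is the Gaussian kernel \eqref{gauss}, for an arbitrary spectrum;
\item[(ii)] $T$ has finite rank, $\kappa>0$, and $(\varphi_k(U_1))_{k\ge1}$ has a density with finite Fisher information for location.
\end{enumerate}
Then, for all $c\ne0$ and $z>0$, every sequence of estimators $\hat\vartheta_N$ satisfies
\[
\liminf_{N\to\infty}\ \sup_{\alpha_0,\beta_0}\ \PP\big(|\hat\vartheta_N-c'\beta_0|>z\,s_N(c)\big)\ \ge\ \PP\big(|\Nor(0,1)|>z\big).
\]
The estimators are allowed to depend on $g$, $\sigma$ and the laws of the effects and regressors.
\end{proposition}
\begin{proof} See section \ref{p:P2}. \end{proof}

Under assumption \ref{A2}, $c'\hat\beta$ attains this bound with equality for every $c$ in the range of $H$, and attains its rate for every $c$. Case (ii) shows that the slope variance in \citet{Sassi23} is efficient for all $\gamma$ when the noise is normal and $A_1$ has finite Fisher information. Case (i) gives the following characterization.

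\begin{corollary}\label{C2}
Let $V_{12}$ be normal and $\Sigma_\xi$ be singular. Fix a spectrum, and consider all models with this spectrum that satisfy assumption \ref{A2}. There is an estimator of $\beta_0$ that is $N$-consistent in each of them, uniformly in $(\alpha_0,\beta_0)$, if and only if $\kappa>0$.
\end{corollary}
\begin{proof}
If $\kappa>0$, use proposition \ref{P1}. If $\kappa=0$, take $c$ outside the range of $\Sigma_\xi$. Then $Ns_N(c)\to\infty$, and proposition \ref{P2} excludes rate $N$ at the Gaussian kernel.
\end{proof}

\section{The matching estimator for scalar effects}\label{s:match}

The Gaussian kernel uses a separate latent coordinate for each eigenvalue. When $U_i$ is a scalar, all eigenfunctions depend on the same variable, and one can use this nonlinear link. Among agents with nearly the same interaction profile $g_0(U_i,\cdot)$, many also have nearly the same $b(U_i)$. Comparing their row means removes the individual effect. It is enough that this works on one interval of types.

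\begin{assumption}\label{A3}
The $U_i$ are real, and there is a compact interval $\mathcal I$ such that:
\begin{enumerate}
\item[(i)] on $\mathcal I$, the law of $U_1$ dominates a positive multiple of Lebesgue measure;
\item[(ii)] $|g(u,v)-g(u',v)|\le\Lambda(v)|u-u'|$ for all $u,u'\in\mathcal I$ and all $v$, where $\E\Lambda(U_1)^2<\infty$;
\item[(iii)] $\Var\{g(u_+,U_1)-g(u_-,U_1)\}>0$ for some $u_-,u_+\in\mathcal I$.
\end{enumerate}
\end{assumption}

If $U_1$ is uniform on $[0,1]$ and $g$ is Lipschitz, the assumption says only that $g$ is not additive. The researcher does not need to know $\mathcal I$, and different types may share the same interaction profile.

Let $\hat F_i$ be the $i$th column of $\hat B^2/N$. Define matching weights and a loss by
\begin{equation}\label{weights}
\hat k_{ij}:=e^{-\|\hat F_i-\hat F_j\|},\qquad \hat n_i:=\sum_j\hat k_{ij},\qquad
\hat p_{ij}:=\frac{\hat k_{ij}}{\sqrt N+\hat n_i+\hat n_j},\qquad \ell(t):=\sqrt{1+t^2}.
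\end{equation}
The matching estimator solves the convex problem
\begin{equation}\label{est2}
\check\beta:=\arg\min_{\beta\in\R^L}\ Q_W(\beta)+\sum_{i,j}\hat p_{ij}\,\ell\big(\bar M_i(\beta)-\bar M_j(\beta)\big).
\end{equation}
Some matched agents may have very different values of $b$. Since $\ell'$ is bounded, such pairs have bounded influence, and exogeneity keeps them from creating a bias.

For inference, let $\hat\Sigma_\xi$ and $\hat\Sigma_a$ have entries $\tr(\dot X_l\dot X_{l'})/N^2$ and $\bar X_l'\bar X_{l'}/N^2$. Put $\check y:=\bar M(\check\beta)$ and
\begin{gather*}
\hat d:=\frac1N\sum_{i\ne j}\hat p_{ij}\ell''(\check y_i-\check y_j),\qquad
\hat v:=\frac1N\sum_i\Big(\sum_j\hat p_{ij}\ell'(\check y_i-\check y_j)\Big)^2,\\
\check\Sigma:=(\hat\Sigma_\xi+\hat d\,\hat\Sigma_a)^{-1}(2\hat\sigma^2\hat\Sigma_\xi+\hat v\,\hat\Sigma_a)(\hat\Sigma_\xi+\hat d\,\hat\Sigma_a)^{-1}.
\end{gather*}

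\begin{proposition}\label{P3}
Under assumptions \ref{A1} and \ref{A3}, $\check\Sigma=O_p(1)$, $\check\Sigma^{-1}=O_p(1)$, and
\[
\check\Sigma^{-1/2}\,N(\check\beta-\beta_0)\to_d\Nor(0,I_L).
\]
In particular all slopes are estimated at rate $N$, whether or not $\kappa>0$.
\end{proposition}
\begin{proof} See section \ref{p:P3}. \end{proof}

Part (iii) of assumption \ref{A3} cannot be dropped. The kernel $g(u,v)=u+v$ with normal effects satisfies (i) and (ii). Its $\kappa_N$ is of order $1/N$, so with normal noise proposition \ref{P2} limits additive covariates to rate $\sqrt N$.

\section{Examples}\label{s:ex}

\begin{enumerate}
\item \emph{Several interactive terms.} Up to a constant, let $g(u,v)=f(u)'\Delta f(v)$, where $f(U_1)$ is a vector with four moments, mean $\mu_f$ and invertible variance $\Sigma_f$, and $\Delta$ is symmetric and invertible. Then $w=(f-\mu_f)'\Sigma_f^{-1}\mu_f$ and $\kappa=1/(1+\mu_f'\Sigma_f^{-1}\mu_f)>0$. This includes the model $U_iU_j+U_i^2U_j^2$ suggested in \citet{Sassi23}.
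\item \emph{Latent homophily on a sphere.} Let $U_i$ be uniform on a sphere and let $g$ be any square integrable function of $\|U_i-U_j\|$. Then $b=0$ and $\kappa=1$. The limit variance of $\hat\beta$ is $2\sigma^2\Var(X_{12})^{-1}$, that of OLS in the model without individual effects.
\item \emph{Intermediate rates.} Let $b_0=0$, $\lambda_k=1/k$ and $b_k^2=k^{-1-4\epsilon}$ with $0<\epsilon<1/2$. Then $1/\kappa_N$ is of order $N^{1-2\epsilon}$. At the Gaussian kernel, the optimal rate for an additive covariate is $N^{1/2+\epsilon}$. Thus every exponent between $1/2$ and $1$ occurs.
\item \emph{Latent homophily on an interval.} Let $U_i$ be uniform on $[0,1]$ and $g(u,v)=|u-v|-1/3$. Then $\varphi_k(u)=\sqrt2\cos(k\pi u)$, $\lambda_k=-2/(k\pi)^2$ and $b(u)=u^2-u+1/6$. Hence $b_k^2=2\lambda_k^2$ for even $k$ and $b_k=0$ for odd $k$, and $1/\kappa_N$ is of order $N^{1/4}$. For an additive covariate, proposition \ref{P1} gives rate $N^{7/8}$, which cannot be beaten at the Gaussian kernel with this spectrum. At $g$ itself, proposition \ref{P3} gives rate $N$.
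\end{enumerate}

\section{Extensions}\label{s:ext}

Three questions remain open. When $\kappa=0$ and $c$ is outside the range of $\Sigma_\xi$, we give a rate for $c'\hat\beta$ but no limit distribution. The matching estimator has rate $N$, but we do not claim that its variance is the smallest possible. Finally, the lower bounds are for normal noise, and other noise distributions may allow smaller variances. All our limits are for a fixed $g$, and we claim no uniformity over kernels.

\begin{thebibliography}{99}\small
\bibitem[Arkhangelsky et al.(2021)]{SDID} D. Arkhangelsky, S. Athey, D. Hirshberg, G. Imbens and S. Wager. Synthetic difference-in-differences. \emph{American Economic Review} 111, 2021.
\bibitem[Armstrong et al.(2022)]{AWZ} T. Armstrong, M. Weidner and A. Zeleneev. Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639, 2022.
\bibitem[Auerbach(2022)]{Auerbach} E. Auerbach. Identification and estimation of a partially linear regression model using network data. \emph{Econometrica} 90, 2022.
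\bibitem[Bai(2009)]{Bai} J. Bai. Panel data models with interactive fixed effects. \emph{Econometrica} 77, 2009.
\bibitem[\'Cevid et al.(2020)]{Cevid} D. \'Cevid, P. B\"uhlmann and N. Meinshausen. Spectral deconfounding via perturbed sparse linear models. \emph{Journal of Machine Learning Research} 21, 2020.
\bibitem[Chen and Freeman(2026)]{ChenFreeman} K. Chen and H. Freeman. Linear regression with common unobserved heterogeneity. arXiv:2610.25589, 2026.
\bibitem[Engl et al.(1996)]{Engl} H. Engl, M. Hanke and A. Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.
\bibitem[Freeman and Kristensen(2026)]{FreemanKristensen} H. Freeman and D. Kristensen. Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491, 2026.
\bibitem[Freeman and Weidner(2023)]{FreemanWeidner} H. Freeman and M. Weidner. Linear panel regressions with two-way unobserved heterogeneity. \emph{Journal of Econometrics} 237, 2023.
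\bibitem[F\"uredi and Koml\'os(1981)]{FK} Z. F\"uredi and J. Koml\'os. The eigenvalues of random symmetric matrices. \emph{Combinatorica} 1, 1981.
\bibitem[Hall and Heyde(1980)]{HallHeyde} P. Hall and C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem[Honor\'e and Powell(1994)]{HonorePowell} B. Honor\'e and J. Powell. Pairwise difference estimators of censored and truncated regression models. \emph{Journal of Econometrics} 64, 1994.
\bibitem[Li and Wager(2022)]{LiWager} S. Li and S. Wager. Random graph asymptotics for treatment effect estimation under network interference. \emph{Annals of Statistics} 50, 2022.
\bibitem[Marrs et al.(2023)]{Marrs} F. Marrs, B. Fosdick and T. McCormick. Regression of exchangeable relational arrays. \emph{Biometrika} 110, 2023.
\bibitem[Menzel(2021)]{Menzel} K. Menzel. Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89, 2021.
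\bibitem[Moon and Weidner(2015)]{MoonWeidner} H. R. Moon and M. Weidner. Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica} 83, 2015.
\bibitem[Sbai Sassi(2023)]{Sassi23} Y. Sbai Sassi. The ordinary least eigenvalues. arXiv:2304.12554, 2023.
\bibitem[Sbai Sassi(2024)]{Sassi24} Y. Sbai Sassi. A linear regression model for non-oriented dyadic data with interactive individual effects. Working paper, January 2024.
\bibitem[Severini and Tripathi(2012)]{SeveriniTripathi} T. Severini and G. Tripathi. Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \emph{Journal of Econometrics} 170, 2012.
\bibitem[van der Vaart and Wellner(1996)]{VW} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Zeleneev(2026)]{Zeleneev} A. Zeleneev. Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885, 2026.
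\bibitem[Zhang et al.(2017)]{Zhang} Y. Zhang, E. Levina and J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika} 104, 2017.
\end{thebibliography}

\section{Proofs and auxiliary results}\label{s:proofs}

We first fix notation and prove three lemmas, on the regressors, on the errors and on the first step. The propositions are then proved in order.

\subsection{Notation}

Let $\F$ be the $\sigma$-field generated by the $U_i$ and $V_{ij}$. It is independent of the regressors. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $e_i$ for the coordinate vectors. Remainders in vector or matrix identities are measured in Euclidean or Frobenius norm. A function $f$ also stands for the vector $(f(U_i))_{i\le N}$, and $\|f\|_2^2:=\E f(U_1)^2$. The letter $K$ denotes constants, and w.h.p.\ means with probability tending to one. An average over dyads of a function of $(Z_i,Z_j,W_{ij},U_i,U_j,V_{ij})$ differs from its mean by $o_p(1)$ if the function is integrable, or varies with $N$ and is uniformly integrable. This law of large numbers follows by truncation and Chebyshev's inequality.

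The normal equations for the fitted vector $\zeta$ in the definition of $\dot S$ are $\dot S\iota=0$, that is, $S\iota=(N-2)\zeta+\iota\iota'\zeta$. Hence
\begin{equation}\label{within}
\dot S=S-\zeta\iota'-\iota\zeta'+2\diag(\zeta)=C\{S+2\diag(\zeta)\}C,\qquad \|\zeta\|\le\frac{\|S\iota\|}{N-2}.
\end{equation}
Let $G$, $V$ and $\xi_l$ be the matrices with zero diagonal and entries $g_0(U_i,U_j)$, $V_{ij}$ and $\xi_{ij,l}$, and put $E:=G+V$. Each $S\in\{E,V,\xi_l\}$ has centered, uncorrelated entries above the diagonal. For these matrices,
\begin{equation}\label{small}
\|S\|_F=O_p(N),\quad \|S\iota\|=O_p(N),\quad\|\zeta\|=O_p(1),\quad\|\dot S-S\|_F=O_p(\sqrt N).
\end{equation}
Let $a$ be the $N\times L$ matrix with rows $a_i'$ and columns $a^{(l)}$, and let $x:=(\bar X_1,\dots,\bar X_L)$, with rows $x_i'$. Then $\dot X_l=\dot\xi_l$ and
\begin{equation}\label{xy}
B:=\dot M(\beta_0)=\dot E,\qquad
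y:=\bar M(\beta_0)=\frac{C\{(N-2)b+E\iota\}}{\sqrt N},\qquad
\bar X_l=\frac{C\{(N-2)a^{(l)}+\xi_l\iota\}}{\sqrt N}.
\end{equation}
Both $B$ and $y$ are $\F$-measurable, $\|y\|=O_p(N)$, and $\bar M(\beta)=y-x(\beta-\beta_0)$. Finally, let $S_N:=(\langle\xi_l,V\rangle/N)_{l\le L}$.

\subsection{On the regressors}

\begin{lemma}\label{L1}
Let the matrices $A$ and vectors $z$ below be $\F$-measurable.
\begin{enumerate}
\item[(a)] $\langle\dot X_l,A\rangle=O_p(\|A\|_F)$ and $\|\dot X_lA\|_F=O_p(\sqrt N\|A\|_F)$, where $A$ may be complex and, in the second bound, rectangular. Also $\langle\dot X_l,V\rangle/N=S_{N,l}+o_p(1)$ and $\hat\Sigma_\xi\to_p\Sigma_\xi$.
\item[(b)] $a'z=O_p(\|z\|)$, $x'z=\sqrt N\,a'Cz+O_p(\|z\|)$ and $\max_i\|x_i\|=o_p(N)$. If $A$ is symmetric and $\|A\|\le2$, then $x'Ax/N^2=(\tr A/N)\Sigma_a+o_p(1)$.
\item[(c)] Suppose that $\|z\|=1$ and $\max_i|z_i|\to_p0$. Then the law of $(S_N,a'z)$ given $\F$ converges weakly, in probability, to $\Nor(0,2\sigma^2\Sigma_\xi)\otimes\Nor(0,\Sigma_a)$.
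\end{enumerate}
\end{lemma}

\begin{proof}
(a) The $\xi_{ij}$, $i<j$, are uncorrelated, so $\E(\langle\xi_l,A\rangle^2\mid\F)\le K\|A\|_F^2$. The map $S\mapsto\dot S$ is an orthogonal projection, so the same bound holds for $\dot\xi_l$. Applying it to each entry of $\dot\xi_lA$ gives the second claim. Next, $\langle\dot\xi_l,V\rangle-\langle\xi_l,V\rangle=\langle\xi_l,\dot V-V\rangle=O_p(\sqrt N)$. The last claim follows from \eqref{small} and the law of large numbers.

(b) The first two claims follow from \eqref{xy} by computing conditional second moments. Also $x=\sqrt Na+O_p(\sqrt N)$, and $\max_i\|a_i\|=o_p(\sqrt N)$ because $a_1$ has two moments. In $a'Aa/N$, the off-diagonal terms have conditional variance $O(\|A\|_F^2/N^2)=O(1/N)$. The diagonal terms are an average of the integrable i.i.d.\ matrices $a_ia_i'$ with bounded weights.

(c) By the Cram\'er--Wold device, it suffices to study $\sum_k\Delta_k$ with
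\[
\Delta_k:=z_ka_k+\frac2N\sum_{j<k}V_{jk}\xi_{jk},
\]
where $a_k$ and $\xi_{jk}$ now denote scalar linear combinations. We may assume that $a$, $\xi$ and $V$ are bounded. Indeed, truncate them, recenter $a$ and $V$, and replace the truncated $\xi$ by its interactive part. The sum changes by an amount whose second moment is arbitrarily small, uniformly in $N$.

Condition on $\F$. The $\Delta_k$ are martingale differences for the filtration generated by $(Z_i,W_{ij})_{i,j\le k}$. Given $Z_k$, the $\xi_{jk}$ are independent and centered, so $\sum_k\E(\Delta_k^4\mid\F)\le K(\max_kz_k^2+1/N)\to_p0$. Let $V^\triangle$ be the upper triangular part of $V$ and $P:=V^\triangle V^{\triangle\prime}$. Then $\E\|P\|_F^2=O(N^3)$ and $\tr P/N^2\to_p\sigma^2/2$. The predictable variation is
\[
\E a_1^2+\frac4N\sum_j(V^\triangle z)_j\,\chi_j+\frac4{N^2}\sum_{i,j}P_{ij}\,\chi_{ij},
\]
where, for $k\ne i,j$, $\chi_j:=\E(a_k\xi_{jk}\mid Z_j)$ and $\chi_{ij}:=\E(\xi_{ik}\xi_{jk}\mid Z_i,Z_j)$. The $\chi_j$ are i.i.d.\ and centered. The $\chi_{jj}$ are i.i.d.\ with mean $\E\xi_{12}^2$. The $\chi_{ij}$, $i<j$, are centered and uncorrelated. Given $\F$, the variation therefore has mean $\E a_1^2+2\sigma^2\E\xi_{12}^2+o_p(1)$ and variance at most $K(\|P\|_F/N^2+\|P\|_F^2/N^4)\to_p0$. A martingale array that satisfies Lyapunov's condition, and whose predictable variation tends to a constant, has a normal limit with that variance \citep[Corollary 3.1]{HallHeyde}. Apply this along subsequences on which the preceding limits hold almost surely.
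\end{proof}

\subsection{On the spectrum of the errors}

Let $R_m:=(I+\mathrm iB/\sqrt{mN})^{-1}$, where $\mathrm i^2=-1$, and put
\[
\Omega_m:=\big(I+B^2/(mN)\big)^{-1}=\operatorname{Re}R_m=R_m^*R_m,\qquad
\rho_m:=\|\Omega_my\|,\qquad q_m:=\frac{y'\Omega_my}{mN}=y'(B^2+mNI)^{-1}y .
\]
These matrices have norm at most one and commute with $B$ and $C$. Both $\Omega_m$ and $\rho_m$ increase with $m$, $q_m$ decreases, and $\rho_{m+1}\le(1+1/m)\rho_m$. Diagonalizing $B$ gives, for every vector $z$,
\begin{equation}\label{ridge}
\begin{gathered}
\|\Omega_mz\|^2\le z'\Omega_mz=\min_p\{\|z-Bp\|^2+mN\|p\|^2\},\qquad \|\Omega_mBz\|^2\le mN\,z'\Omega_mz,\\
\|(I-\Omega_m)z\|\le\|(I-R_m)z\|\le\frac{\|Bz\|}{\sqrt{mN}},\qquad
\frac{\tr\Omega_m}N\ge\Big(1+\frac{\|B\|_F^2}{mN^2}\Big)^{-1}.
\end{gathered}
\end{equation}
The last bound is Jensen's inequality.

\begin{lemma}\label{L2}
\begin{enumerate}
\item[(a)] For $f\in L^2$, $Bf=NTf+o_p(N^{3/2})$. For $f\in\mathcal R$, $f'\Omega_Jf=o_p(N)$. Moreover $\|\Omega_JB-V\|_F=o_p(N)$.
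\item[(b)] Under assumption \ref{A2}, $q_1=O_p(1/\kappa_N)$ and $(1+q_J)^{-1}\to_p\kappa$.
\item[(c)] Suppose in addition that $\kappa>0$, and let $r:=Vh/\sqrt N$. Then $\|r\|^2/N\to_p\sigma^2/\kappa$ and $\max_i|r_i|=o_p(\sqrt N)$. For each fixed $m$, $\|\Omega_m(y-r)\|=o_p(\sqrt N)$. For each $\eta>0$,
\[
\lim_{m\to\infty}\limsup_{N\to\infty}\PP\big(\|(I-\Omega_m)r\|>\eta\sqrt N\big)=0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $U_i$, coordinate $i$ of $Ef-(N-1)Tf$ is a sum of centered i.i.d.\ terms. Hence
\begin{equation}\label{sampling}
\E\|Ef-(N-1)Tf\|^2\le N^2\,\E[E_{12}^2f(U_2)^2].
\end{equation}
With \eqref{small}, this proves the first claim for bounded $f$. It extends to $L^2$ by approximation, since $\|B\|=O_p(N)$. For $f\in\mathcal R$ and $\eta>0$, choose $f_1$ with $\|f-Tf_1\|_2\le\eta$ and take $p=f_1/N$ in \eqref{ridge}. This gives $f'\Omega_Jf\le N(\eta+o_p(1))^2+O_p(J)$, and the second claim follows.

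For the third claim it suffices, by \eqref{small}, to bound $\Omega_JG$ and $(I-\Omega_J)V$. Let $G_n:=\sum_{1\le k\le n}\lambda_k\varphi_k\varphi_k'$. For fixed $n$, the second claim gives $\|\Omega_JG_n\|_F=o_p(N)$. The diagonal of $G_n$ is also $o_p(N)$, since $\max_i|\varphi_k(U_i)|=o_p(\sqrt N)$. The off-diagonal part of $G-G_n$ has expected squared norm at most $N^2\sum_{k>n}\lambda_k^2$. So $\|\Omega_JG\|_F=o_p(N)$. Next, let $V^\circ$ be obtained by truncating and recentering the entries of $V$, with $\E\|V-V^\circ\|_F^2\le\eta N^2$. A symmetric matrix with zero diagonal and bounded centered i.i.d.\ entries has spectral norm $O_p(\sqrt N)$ \citep{FK}. Thus $\|(I-\Omega_J)V^\circ\|_F\le\|B\|_F\|V^\circ\|/\sqrt{JN}=o_p(N)$. Let $\eta\to0$.

(b) Let $f\in\mathcal R$, possibly depending on $N$. It has mean zero, so \eqref{within} and \eqref{small} give $Bf=CEf+O_p(\sqrt N\|f\|_2)$. Since $T1=0$, \eqref{xy} yields
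\begin{equation}\label{key}
y-\frac{Bf}{\sqrt N}=C\Big\{\sqrt N(b-Tf)+\frac{E(1-f)-(N-1)T(1-f)}{\sqrt N}\Big\}+O_p(1+\|f\|_2).
\end{equation}
By \eqref{sampling} and assumption \ref{A2}, the squared norm of \eqref{key} is
\[
O_p\big(N^2\|b-Tf\|_2^2+N+N\|f\|_2^2\big).
\]
Take $f=T(T^2+\sigma^2/N)^{-1}b$. Expanding in eigenfunctions shows that $\|f\|_2^2\le1/\kappa_N$ and $\|b-Tf\|_2^2\le\sigma^2/(N\kappa_N)$. The choice $p=f/\sqrt N$ in \eqref{ridge} then gives $q_1=O_p(1/\kappa_N)$. If $\kappa>0$, the choice $f=w$ gives in the same way $q_J\le\|w\|_2^2+o_p(1)=1/\kappa-1+o_p(1)$.

For the reverse inequality, use $q_J\ge2z'y-z'(B^2+JNI)z$ with $z=f/N^{3/2}$, for any fixed $f\in L^2$. By \eqref{xy} and (a), the right side converges in probability to $2\E[f(U_1)b(U_1)]-\|Tf\|_2^2$. The supremum of this limit over $f$ is $\sum_kb_k^2/\lambda_k^2=1/\kappa-1$, whether finite or infinite.

(c) Let $r^\circ:=V^\circ h^\circ/\sqrt N$, where $V^\circ$ is as above and $h^\circ$ is a truncation of $h$. We can make $\E\|r-r^\circ\|^2/N$ arbitrarily small, uniformly in $N$. So it suffices to prove the corresponding versions of the first, second and last claims for $r^\circ$. In
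\[
\|r^\circ\|^2/N=N^{-2}\sum_{i,j,k}V^\circ_{ij}V^\circ_{ik}h^\circ(U_j)h^\circ(U_k),
\]
the terms with $j=k$ converge to $\E(V_{12}^\circ)^2\|h^\circ\|_2^2$. The others are centered with total variance $O(1/N)$. The $r_i^\circ$ have bounded fourth moments, so $\max_i|r_i^\circ|=O_p(N^{1/4})$. Now consider $(EV^\circ h^\circ)_i=\sum_{j,k}E_{ij}V^\circ_{jk}h^\circ(U_k)$. The terms with $k=i$ add up to at most $K\sum_j|E_{ij}|$ in absolute value. In the other terms, the $V^\circ_{jk}$ are centered, independent up to symmetry, and independent of the effects and of row $i$ of $V$. Both parts have second moment $O(N^2)$. Hence $\|Er^\circ\|=O_p(N)$, and $\|Br^\circ\|=O_p(N)$ by \eqref{small}. The last claim now follows from \eqref{ridge}.

It remains to prove the third claim. Since $\|Cr-r\|=O_p(1)$, \eqref{key} with $f=w$ gives
\[
y-r=\frac{Bw}{\sqrt N}+\frac{C\{Gh-(N-1)Th\}}{\sqrt N}+O_p(1).
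\]
By \eqref{ridge} and (a), $\|\Omega_mBw\|^2\le mN\,w'\Omega_Jw=o_p(N^2)$. Split the second term according to the first $n$ eigenfunctions of $g_0$ and the rest. As in \eqref{sampling}, the rest has expected squared norm at most $N\sum_{k>n}\lambda_k^2\|\varphi_kh\|_2^2$. This is $N$ times the tail of a convergent series, because the full series equals $\E[g_0(U_1,U_2)^2h(U_2)^2]<\infty$. For $k\le n$, put $f_k:=\varphi_kh-\E[\varphi_k(U_1)h(U_1)]$, which is thus in $L^2$. Eigenfunction $k$ contributes
\[
\frac{\lambda_k}{\sqrt N}\,C\big\{(\iota'f_k)\varphi_k-\varphi_kf_k\big\},
\]
where the last product is pointwise. Here $\iota'f_k=O_p(\sqrt N)$ and $\|\Omega_m\varphi_k\|=o_p(\sqrt N)$ by (a). Also $\|\varphi_kf_k\|\le\max_i|\varphi_k(U_i)|\,\|f_k\|=o_p(N)$. Letting $N\to\infty$ and then $n\to\infty$ proves the claim.
\end{proof}

\subsection{On the first step}

Both estimators are equivariant under linear changes of the regressors. We may therefore split $\R^L$ into two blocks, either of which may be empty, so that $\Sigma_\xi=\diag(\Sigma_{\xi,11},0)$ with $\Sigma_{\xi,11}$ invertible. In block 2 we have $\dot X_l=0$, and $\Sigma_{a,22}$ is invertible because $\Var(X_{12})$ is. Let $D:=B-\hat B$, and define $\hat R_m$ from $\hat B$ as $R_m$ is defined from $B$. Then
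\begin{equation}\label{resolvent}
\hat R_m-R_m=\mathrm i\hat R_mDR_m/\sqrt{mN},\qquad(\hat R_m-R_m)B=\hat R_mD(I-R_m).
\end{equation}

\begin{lemma}\label{L3}
\begin{enumerate}
\item[(a)] W.h.p., $\mathcal B$ fixes block 1 at a value within $O_p(1/N)$ of the truth and leaves block 2 free. Moreover $\|D\|_F=O_p(1)$ and $\max_m\|\hat\Omega_m-\Omega_m\|=O_p(N^{-1/2})$. For $\F$-measurable $A$, $\|DA\|_F=O_p(\|A\|_F/\sqrt N)$.
\item[(b)] $\hat\sigma=\sigma_N+O_p(1/N)$, where $\sigma_N:=\|\Omega_JB\|_F/N\to_p\sigma$.
\item[(c)] $Q_W$ depends only on block 1, and, with remainders that do not depend on $\theta$,
\[
Q_W(\beta_0+\theta/N)-Q_W(\beta_0)=-2\theta'\{S_N+o_p(1)\}+\theta'\{\Sigma_\xi+o_p(1)\}\theta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By lemma \ref{L1}(a), the fixed effects Gram matrix is $N^2(\Sigma_\xi+o_p(1))$ and the score is $\langle\dot X_l,B\rangle=O_p(N)$. This proves the first claim. So $D$ is a combination of the $\dot X_l$ with coefficients $O_p(1/N)$, and the other claims follow from lemma \ref{L1}(a) and \eqref{resolvent}.

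(b) By \eqref{ridge}, $\|I-R_J\|_F=O_p(\sqrt{N/J})$. Hence \eqref{resolvent} and (a) give $\|(\hat\Omega_J-\Omega_J)B\|_F=o_p(1)$. It follows that $\hat\Omega_J\hat B=\Omega_JB+O_p(1)$. Now use lemma \ref{L2}(a).

(c) By the bound just obtained and lemmas \ref{L1}(a) and \ref{L2}(a),
\[
\langle\dot X_l,\hat\Omega_JB\rangle=\langle\dot X_l,\Omega_JB\rangle+o_p(N)=\langle\dot X_l,V\rangle+o_p(N)=NS_{N,l}+o_p(N).
\]
This is the linear term. For the quadratic term, lemma \ref{L1}(a) and part (a) give $\|\dot X_l(I-\hat\Omega_J)\|_F=O_p(\sqrt N\|I-R_J\|_F+\sqrt N)=o_p(N)$.
\end{proof}

\subsection{Proof of proposition \ref{P1} and corollary \ref{C1}}\label{p:P1}

\begin{proof}
\textbf{Step 1: feasible and infeasible quantities.} Let $\bar\rho:=\sqrt N+\rho_1$, and note that $q_1\le\|y\|\rho_1/N=O_p(\bar\rho)$. The $J$ vectors $R_my/\sqrt{mN}$ are $\F$-measurable and have squared norms $q_m\le q_1$. Apply lemma \ref{L3}(a) to the matrix with these columns. By \eqref{resolvent},
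\begin{equation}\label{pert}
\max_m\|(\hat R_m-R_m)y\|=O_p\big(\sqrt{J\bar\rho/N}\big)=o_p(\bar\rho/\sqrt N).
\end{equation}
Together with lemma \ref{L1}(b), this gives, for every $\F$-measurable index $k\le J$,
\begin{equation}\label{between}
\frac{x'\hat\Omega_ky}N=\frac{a'\Omega_ky}{\sqrt N}+o_p\Big(1+\frac{\rho_k}{\sqrt N}\Big)=O_p\Big(1+\frac{\rho_k}{\sqrt N}\Big),\qquad
\frac{x'\hat\Omega_kx}{N^2}=\frac{\tr\Omega_k}N\Sigma_a+o_p(1).
\end{equation}
Take $k=1$. By \eqref{ridge}, $N/\tr\Omega_1=O_p(1)$, so block $22$ of $x'\hat\Omega_1x/N^2$ has an inverse that is $O_p(1)$. The normal equations for block 2 of $\tilde\beta$ give $N(\tilde\beta-\beta_0)=O_p(\bar\rho/\sqrt N)$. Hence $\|\hat y-y\|=O_p(\bar\rho/\sqrt N)$, and by \eqref{pert} $\max_m\|\hat R_m\hat y-R_my\|$ has the same order.

Define $\tau:=\sigma_N\{N(1+q_J)\}^{1/2}=\sigma_N(N+\|R_Jy\|^2/J)^{1/2}$. The same formula with hats gives $\hat\tau$. Since $\|R_Jy\|\ge\rho_1$, we have $\bar\rho=O_p(\sqrt J\tau)$. Therefore
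\begin{equation}\label{close}
|\hat\tau-\tau|+\max_m|\hat\rho_m-\rho_m|=O_p\big(\tau\sqrt{J/N}\big)=o_p(\tau/J^2).
\end{equation}
In particular $\hat\kappa=N\hat\sigma^2/\hat\tau^2\to_p\kappa$, by lemmas \ref{L2}(b) and \ref{L3}(b).

\medskip
\textbf{Step 2: the selected filter.} Put $\gamma_m:=(1-1/m)\rho_m$, and let $m^*$ be the largest $m\le J$ with $\gamma_m\le\tau$. It is $\F$-measurable. For $m<m'\le J$ we have $\gamma_m\le(1-J^{-2})\gamma_{m'}$. Hence $\gamma_m\le(1-J^{-2})\tau$ for $m<m^*$, and $\gamma_m\ge(1+J^{-2})\tau$ for $m>m^*+1$. By \eqref{close}, $|\hat m-m^*|\le1$ w.h.p.

Let $k$ be any of the indices $m^*-1$, $m^*$, $m^*+1$, truncated to $[1,J]$. These three indices are $\F$-measurable, and any statement in probability that holds for each of them holds for $\hat m$. We have
\begin{equation}\label{rate}
\rho_k\le2\rho_{m^*}\le2\max\{\rho_1,2\tau\}=O_p\big(\sqrt{N/\kappa_N}\big),
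\end{equation}
because $\rho_1^2\le Nq_1$, $q_J\le q_1$ and $q_1=O_p(1/\kappa_N)$.

Suppose now that $\kappa>0$. By lemma \ref{L2}, $\tau^2/N$ and $\|r\|^2/N$ both converge to $\sigma^2/\kappa$. For fixed $m$ we have $\rho_m\le\|r\|+o_p(\sqrt N)$, so $\gamma_m<\tau$ w.h.p. Thus $m^*\to_p\infty$, and $\rho_k\le\tau(m^*+1)/(m^*-1)=\|r\|+o_p(\sqrt N)$. For fixed $m$, on the event $k\ge m$, the matrices $\Omega_k\succeq\Omega_m\succeq0$ commute. Hence
\[
\|\Omega_ky-\Omega_my\|^2\le\rho_k^2-\rho_m^2\le\|r\|^2-\|\Omega_mr\|^2+o_p(N)\le2\|r\|\,\|(I-\Omega_m)r\|+o_p(N).
\]
Also $\|\Omega_my-r\|\le\|(I-\Omega_m)r\|+o_p(\sqrt N)$. Letting $N\to\infty$ and then $m\to\infty$ gives $\|\Omega_ky-r\|=o_p(\sqrt N)$. Moreover $\tr\Omega_k/N\to_p1$ by \eqref{ridge}. Write $s:=x'\hat\Omega_{\hat m}y/N$ and $A:=x'\hat\Omega_{\hat m}x/N^2$. From \eqref{between}, \eqref{close} and lemma \ref{L1}(b),
\begin{equation}\label{positive}
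s=a'r/\sqrt N+o_p(1),\qquad A\to_p\Sigma_a,\qquad\hat\omega\to_p\kappa\qquad\text{when }\kappa>0 .
\end{equation}

\textbf{Step 3: the normal equations.} Let $\hat\theta:=N(\hat\beta-\beta_0)$. If $\kappa>0$, then $H\succeq\kappa\Var(X_{12})$ is invertible. Lemma \ref{L3}(c) and \eqref{positive} give $\hat H\to_pH$ and
\[
\hat H\hat\theta=S_N+2\kappa\,a'r/\sqrt N+o_p(1).
\]
By lemma \ref{L1}(c) with $z=r/\|r\|$, the right side is asymptotically normal with variance $2\sigma^2\Sigma_\xi+4\kappa\sigma^2\Sigma_a=2\sigma^2H$. This proves the proposition and the corollary when $\kappa>0$.

Let $\kappa=0$. Then $0<\hat\omega\le\hat\kappa\to_p0$. By \eqref{between}, $s=O_p(\max\{\tau,\rho_{\hat m}\}/\sqrt N)$. So $\hat\omega s=O_p(\sqrt N/\tau)=o_p(1)$ by \eqref{close}, and $s=O_p(\kappa_N^{-1/2})$ by \eqref{rate}. Since $\hat\Omega_1\preceq\hat\Omega_{\hat m}\preceq I$, both $A$ and $A_{22}^{-1}$ are $O_p(1)$. The criterion $Q_W$ does not involve block 2, so the normal equations are
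\begin{gather*}
\hat\theta_2=A_{22}^{-1}(s_2-A_{21}\hat\theta_1),\\
\{\Sigma_{\xi,11}+o_p(1)+2\hat\omega(A_{11}-A_{12}A_{22}^{-1}A_{21})\}\hat\theta_1=S_{N,1}+o_p(1)+2\hat\omega(s_1-A_{12}A_{22}^{-1}s_2),
\end{gather*}
where subscripts denote blocks. Hence $\hat\theta_1=\Sigma_{\xi,11}^{-1}S_{N,1}+o_p(1)$, $\hat\theta_2=O_p(\kappa_N^{-1/2})$ and $(\hat H^{-1})_{11}\to_p\Sigma_{\xi,11}^{-1}$. The range of $\Sigma_\xi$ is $\{c:c_2=0\}$, so part 2 and the corollary follow. For part 3, note that $c'H_N^{-1}c\ge c'\Var(X_{12})^{-1}c$, and that $c'H_N^{-1}c\ge c_2'(2\kappa_N\Sigma_{a,22})^{-1}c_2$.
\end{proof}

\subsection{Proof of proposition \ref{P2}}\label{p:P2}

\begin{proof}
We give the statistician additional data, and show that the larger experiment is locally asymptotically normal with information one. Consider case (i) first. Fix $(\alpha_0,\beta_0)$ and define
\[
\theta_N:=\frac{s_N(c)H_N^{-1}c}{c'H_N^{-1}c},\qquad d_i:=a_i'\theta_N,\qquad
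t_k:=\frac{\kappa_Nb_k}{\lambda_k^2+\sigma^2/N}\quad(k\ge0).
\]
The sequence $t$ is square summable, and
\begin{equation}\label{ident}
c'\theta_N=s_N(c),\quad \theta_N'H_N\theta_N=\frac{2\sigma^2}{N^2},\quad
1-\sum_kb_kt_k=\kappa_N,\quad \kappa_N^2+\sum_k\Big(\lambda_k^2+\frac{\sigma^2}N\Big)t_k^2=\kappa_N .
\end{equation}
For $\nu\in\R$, let the slope be $\beta_0+\nu\theta_N$ and the intercept be $\alpha_0-\nu\,\E X_{12}'\theta_N$. Let $\PP_\nu$ be the joint law of $Y$, the $Z_i$, the $W_{ij}$ and the shifted effects $\tilde U_i:=U_i+\nu d_it$. Every estimator in the original model is an estimator in the experiment $(\PP_\nu)$, with the same distribution. Substituting $U_i=\tilde U_i-\nu d_it$ in \eqref{gauss} and using \eqref{ident} gives
\[
Y_{ij}-\alpha_0-X_{ij}'\beta_0-g(\tilde U_i,\tilde U_j)=V_{ij}+\nu\mu_{ij}+\nu^2d_id_j\sum_k\lambda_kt_k^2,
\]
where $\mu_{ij}:=\xi_{ij}'\theta_N+d_if_j+d_jf_i$ and $f_j:=\kappa_N-\sum_k\lambda_kt_k\tilde U_{jk}$.

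By \eqref{ident}, $\E d_1^2\le\sigma^2/(N^2\kappa_N)$ and $|\sum_k\lambda_kt_k^2|\le\sqrt N\kappa_N/(2\sigma)$. So the terms in $\nu^2$ have a sum of squares of order $O_p(1/N)$. Given the $Z_i$, each $\tilde U_i$ is a standard normal sequence shifted by $\nu d_it$. Under $\PP_0$, therefore,
\begin{equation}\label{LAN}
\log\frac{d\PP_\nu}{d\PP_0}=\nu(\Delta_1+\Delta_2)-\frac{\nu^2}2(I_1+I_2)+o_p(1),
\end{equation}
provided that $I_2=O_p(1)$, where
\[
\Delta_1:=\sum_id_i\sum_kt_kU_{ik},\quad \Delta_2:=\sum_{i<j}\frac{\mu_{ij}V_{ij}}{\sigma^2},\quad
I_1:=\|t\|^2\sum_id_i^2,\quad I_2:=\sum_{i<j}\frac{\mu_{ij}^2}{\sigma^2}.
\]
The three terms of $\mu_{12}$ are uncorrelated and $\E f_1^2=\kappa_N^2+\sum_k\lambda_k^2t_k^2$. By \eqref{ident},
\[
\E I_1+\frac N{N-1}\E I_2=\frac{N^2}{2\sigma^2}\,\theta_N'\Big\{\Sigma_\xi+2\Big(\E f_1^2+\frac{\sigma^2\|t\|^2}N\Big)\Sigma_a\Big\}\theta_N=1 .
\]
The variables $N\xi_{12}'\theta_N$ and $N\sqrt{\kappa_N}d_1$ stay in bounded subsets of fixed finite dimensional subspaces of $L^2$. The variable $f_2/\sqrt{\kappa_N}$ is normal, has second moment at most one, and is independent of $d_1$. Also $\|t\|^2\le N\kappa_N/\sigma^2$. Hence $N^2\mu_{12}^2$ and $N\|t\|^2d_1^2$ are uniformly integrable, and $I_1-\E I_1$ and $I_2-\E I_2$ tend to zero in probability. Given $(Z,W,U)$, $\Delta_2$ is $\Nor(0,I_2)$. Given $(Z,W)$, $\Delta_1$ is $\Nor(0,I_1)$. Conditioning twice in the characteristic function shows that $\Delta_1+\Delta_2\to_d\Nor(0,1)$.

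In case (ii) we have $b_0=0$, and \eqref{gauss} holds with $U_{ik}$ replaced by $\varphi_k(U_i)$, $k\ge1$. Use the same construction. Now $t$ is bounded and finite dimensional, so the uniform integrability persists and $I_1=O_p(1/N)$. Given the $Z_i$, finite Fisher information bounds the squared Hellinger distance between the laws of $(\tilde U_i)_{i\le N}$ under $\nu$ and under $0$ by $K\nu^2I_1$. Their likelihood ratio thus tends to one in probability. So \eqref{LAN} holds with $\Delta_1$ and $I_1$ deleted, and $I_2\to_p1$.

In both cases the log likelihood ratio is $\nu\Delta-\nu^2/2+o_p(1)$ with $\Delta\to_d\Nor(0,1)$. For such experiments, the local asymptotic minimax theorem \citep[Theorem 3.11.5]{VW} states that $\liminf_N\sup_\nu\E_\nu\mathcal L(\hat\nu_N-\nu)\ge\E\mathcal L(\Nor(0,1))$ for all estimators $\hat\nu_N$ and every nonnegative loss $\mathcal L$ with closed, convex and symmetric sublevel sets. Take $\hat\nu_N=(\hat\vartheta_N-c'\beta_0)/s_N(c)$ and $\mathcal L(\cdot)=\mathbf 1\{|\cdot|>z\}$.
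\end{proof}

\subsection{Proof of proposition \ref{P3}}\label{p:P3}

\begin{proof}
Define $k_{ij}$, $n_i$ and $p_{ij}$ by \eqref{weights} from the columns $F_i$ of $F:=B^2/N$. The weights $p_{ij}$ are symmetric and have row sums at most one, and so do the $\hat p_{ij}$. Put
\[
\psi_i:=\sum_jp_{ij}\ell'(y_i-y_j),\qquad \chi_i:=\sum_{j\ne i}p_{ij}\ell''(y_i-y_j),\qquad
v_N:=\frac{\|\psi\|^2}N,\qquad d_N:=\frac1N\sum_i\chi_i .
\]
These quantities are $\F$-measurable, $|\psi_i|\le1$, $0\le\chi_i\le1$ and $\iota'\psi=0$.

\medskip
\textbf{Step 1: stability of the weights.} Suppose that each $F_i$ is moved by a distance $\delta_i$, and that $\delta:=(\sum_i\delta_i^2)^{1/2}$ is below a small absolute constant. Then $k_{ij}$ changes by at most $2k_{ij}(\delta_i+\delta_j)$. Since $\sum_jk_{ij}^2\le n_i$, the sum $n_i$ changes by at most $2n_i\delta_i+2\sqrt{n_i}\,\delta\le(\sqrt N+n_i)(2\delta_i+N^{-1/4}\delta)$. So the new weights $p'_{ij}$ satisfy
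\begin{equation}\label{stable}
|p'_{ij}-p_{ij}|\le Kp_{ij}(\delta_i+\delta_j+N^{-1/4}\delta).
\end{equation}
For the move from $F$ to $\hat F$, lemma \ref{L3}(a) gives $\delta\le(2\|DB\|_F+\|D\|_F^2)/N=O_p(N^{-1/2})$. Thus $\hat p_{ij}/p_{ij}\to_p1$ uniformly in $i,j$. Let $\hat\psi$ be $\psi$ with $\hat p$ in place of $p$. The matrix $(p_{ij})$ has spectral norm at most one, so \eqref{stable} gives $\|\hat\psi-\psi\|\le K(2+N^{1/4})\delta=o_p(1)$.

\medskip
\textbf{Step 2: $1/d_N=O_p(1)$.} For $u\in\mathcal I$, let $\Gamma(u):=Bg_0(u,\cdot)/N\in\R^N$. We first show that, on the event $U_1\in\mathcal I$,
\begin{equation}\label{tight}
\|F_1-\Gamma(U_1)\|+|y_1-\sqrt Nb(U_1)|=O_p(1).
\end{equation}
The bound on the second term follows from \eqref{xy}. For the first term, \eqref{within} and $B\iota=0$ give
\[
N\{F_1-\Gamma(U_1)\}=B\big[Ve_1-\zeta+\{2\zeta_1-g_0(U_1,U_1)\}e_1\big]=BVe_1+O_p(N).
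\]
Coordinate 1 of $EVe_1$ is $O_p(N)$ by the Cauchy--Schwarz inequality. Every other coordinate has second moment $O(N)$. With \eqref{small}, this gives $\|BVe_1\|=O_p(N)$ and proves \eqref{tight}.

Next, $g_0(u,\cdot)$ belongs to $\mathcal R$ for almost every $u$, hence for all $u\in\mathcal I$ by assumption \ref{A3}(i) and (ii). So $f:=g_0(u_+,\cdot)-g_0(u_-,\cdot)$ is in $\mathcal R$. It is nonzero by (iii), and therefore $Tf\ne0$. Cut $\mathcal I$ into $\lceil\sqrt N\rceil$ cells of equal length. There are positive constants $K_1,K_2,K_3$ such that, w.h.p.:
\begin{itemize}
\item each cell contains at least $K_1\sqrt N$ of the $U_i$, by Chernoff's bound;
\item $\Gamma$ and $\sqrt Nb$ vary by at most $K_2$ on each cell, by (ii) and $\|B\|\le\|E\|_F\le KN$;
\item $\|\Gamma(u_+)-\Gamma(u_-)\|=\|Bf\|/N\ge K_3\sqrt N$, by lemma \ref{L2}(a).
\end{itemize}
Let $P:=\lfloor K_3\sqrt N/(K_2+1)\rfloor$. By continuity there are points $u_1,\dots,u_P$ with $\|\Gamma(u_q)-\Gamma(u_-)\|=(K_2+1)q$. They lie in distinct cells. Put $n(u):=\sum_je^{-\|F_j-\Gamma(u)\|}$. By the triangle inequality,
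\[
\sum_{q\le P}n(u_q)\le\sum_j\sum_{q\le P}\exp\Big(-\big|\,\|F_j-\Gamma(u_-)\|-(K_2+1)q\,\big|\Big)\le4N .
\]
So at least $P/2$ of these points have $n(u_q)\le8N/P$.

Fix $\eta>0$. Call an agent with $U_i\in\mathcal I$ \emph{good} if the left side of \eqref{tight}, computed for $i$, is at most $K_4$, and \emph{bad} otherwise. By exchangeability and Markov's inequality, we can choose $K_4$ so that, for large $N$, there are at most $K_1\sqrt NP/8$ bad agents with probability at least $1-\eta$. Then at most $P/4$ cells contain more than $K_1\sqrt N/2$ bad agents. This leaves at least $P/4$ cells that contain a point $u_q$ with $n(u_q)\le8N/P$ and at least $K_1\sqrt N/2$ good agents. For good agents $i,j$ in such a cell,
\[
n_i,n_j\le8e^{K_2+K_4}N/P,\qquad \|F_i-F_j\|\le K_2+2K_4,\qquad|y_i-y_j|\le K_2+2K_4 .
\]
So $p_{ij}\ell''(y_i-y_j)$ is at least a constant times $N^{-1/2}$, and the number of these pairs is at least a constant times $N^{3/2}$. Hence $d_N$ exceeds a positive constant with probability at least $1-\eta-o(1)$.

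\medskip
\textbf{Step 3: $1/v_N=O_p(1)$.} We perturb the noise of agent 1. Independently for each $j\ne1$, with probability $N^{-1/2}$, replace $V_{1j}=V_{j1}$ by an independent draw from the law of $V_{12}$ given $V_{12}>0$. Let $\mu>0$ be the mean of that law. A superscript $+$ marks quantities computed after this change. The likelihood ratio of the law of $(U,V^+)$ to that of $(U,V)$ has second moment at most $\exp\{1/\PP(V_{12}>0)\}$. So a function of $(U,V)$ that is $o_p(1)$ remains $o_p(1)$ when evaluated at $(U,V^+)$.

Write $\Delta:=V^+-V=e_1z'+ze_1'$, with $z_1=0$. The other $z_j$ are i.i.d.\ with mean $\mu N^{-1/2}$ and second moment $O(N^{-1/2})$. Hence $\|z\|=O_p(N^{1/4})$ and $\iota'z/\sqrt N\to_p\mu$, which gives $y^+=y+\mu e_1+o_p(1)$.

For $i\ne1$, the entries $E_{ij}$ with $j\ne1$ are centered, uncorrelated and independent of $z$, so $\E(Ez)_i^2=O(\sqrt N)$. Also $|(Ez)_1|\le\|Ee_1\|\,\|z\|=O_p(N^{3/4})$. With \eqref{small}, we get $\|Bz\|=O_p(N^{3/4})$ and $\|Be_1\|=O_p(\sqrt N)$. Since $B^+-B=\dot\Delta$, \eqref{within} gives
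\[
\|B\dot\Delta\|_F\le\|Be_1\|\,\|z\|+\|Bz\|+\frac{2\|B\|\,\|\Delta\iota\|}{N-2}=O_p(N^{3/4}),\qquad
\|F^+-F\|_F\le\frac{2\|B\dot\Delta\|_F+\|\Delta\|_F^2}N=o_p(1).
\]
By \eqref{stable}, $p^+_{ij}/p_{ij}\to_p1$ uniformly. For fixed weights, $\psi$ is $2$-Lipschitz in $y$. So $\|\psi^+-\psi\|=o_p(\sqrt N)$ and $v_N^+-v_N\to_p0$. Since $|(\log\ell'')'|\le3/2$, we have $\ell'(t+\mu)-\ell'(t)\ge\mu e^{-3\mu/2}\ell''(t)$ for all $t$. Therefore
\begin{equation}\label{push}
\psi_1^+-\psi_1\ge\mu e^{-3\mu/2}\chi_1+o_p(1).
\end{equation}

Take any deterministic $\eta_N\to0$, and let $\mathcal A:=\{v_N\le\eta_N\}$. Choose $\eta_N'\to0$ with $\eta_N'\ge\eta_N$ and $\PP(\mathcal A\cap\{v_N^+>\eta_N'\})\to0$. By exchangeability,
\[
\E[\psi_1^2\mathbf 1\{v_N\le\eta_N'\}]=\E[v_N\mathbf 1\{v_N\le\eta_N'\}]\le\eta_N' .
\]
So $\psi_1\mathbf 1\{v_N\le\eta_N'\}=o_p(1)$, and hence $\psi_1^+\mathbf 1\{v_N^+\le\eta_N'\}=o_p(1)$. Thus $\psi_1\mathbf 1_{\mathcal A}$ and $\psi_1^+\mathbf 1_{\mathcal A}$ are $o_p(1)$, and so is $\chi_1\mathbf 1_{\mathcal A}$ by \eqref{push}. Boundedness and exchangeability give $\E[d_N\mathbf 1_{\mathcal A}]=\E[\chi_1\mathbf 1_{\mathcal A}]\to0$. By step 2, $\PP(\mathcal A)\to0$. Since $\eta_N$ was arbitrary, $1/v_N=O_p(1)$.

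\medskip
\textbf{Step 4: expansion of the criterion.} Let $\Pi$ be the symmetric matrix defined by
\[
z'\Pi z=\frac12\sum_{i,j}p_{ij}\ell''(y_i-y_j)(z_i-z_j)^2 .
\]
Then $\|\Pi\|\le2$ and $\tr\Pi=Nd_N$. By step 1, its version $\hat\Pi$ with weights $\hat p$ satisfies $\|\hat\Pi-\Pi\|=o_p(1)$. At $\beta=\beta_0+\theta/N$, the second term of \eqref{est2} differs from its value at $\beta_0$ by
\[
-\frac{2\theta'x'\hat\psi}N+\frac{\theta'x'\hat\Pi x\theta}{N^2}+O\Big(\frac{\|\theta\|^3\,\|x\|_F^2\max_i\|x_i\|}{N^3}\Big),
\]
because $\ell'$ is odd and $\ell'''$ is bounded. Combine this with step 1 and lemmas \ref{L1}(b) and \ref{L3}(c). Uniformly for $\theta$ in compact sets, the whole criterion differs from its value at $\beta_0$ by
\[
-2\theta'\big(S_N+a'\psi/\sqrt N\big)+\theta'A_N\theta+o_p(1),\qquad A_N:=\Sigma_\xi+d_N\Sigma_a .
\]
The linear coefficient is $O_p(1)$. Since $A_N\succeq(d_N/2)\Var(X_{12})$, step 2 gives $A_N^{-1}=O_p(1)$. So the quadratic has a minimizer $\theta^*=A_N^{-1}(S_N+a'\psi/\sqrt N)=O_p(1)$. For each $\epsilon>0$, w.h.p.\ the criterion is larger everywhere on the sphere of radius $\epsilon$ around $\theta^*$ than at $\theta^*$. By convexity, its minimizers exist and lie inside that sphere. Hence $N(\check\beta-\beta_0)=\theta^*+o_p(1)$.

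By step 3, lemma \ref{L1}(c) applies to $z=\psi/\|\psi\|$. By steps 2 and 3, the $\F$-measurable matrix
\[
\Sigma_N:=A_N^{-1}(2\sigma^2\Sigma_\xi+v_N\Sigma_a)A_N^{-1}
\]
and its inverse are $O_p(1)$. The convergence in lemma \ref{L1}(c) is conditional on $\F$, so $\Sigma_N^{-1/2}\theta^*\to_d\Nor(0,I_L)$. Finally, $\max_i|\check y_i-y_i|=O_p(\max_i\|x_i\|/N)=o_p(1)$. With step 1, this gives $\hat d-d_N\to_p0$ and $\hat v-v_N\to_p0$. The estimators $\hat\sigma$, $\hat\Sigma_\xi$ and $\hat\Sigma_a$ are consistent by lemmas \ref{L1} and \ref{L3}. Thus $\check\Sigma-\Sigma_N\to_p0$, which completes the proof.
\end{proof}

\end{document}
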